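# Window Validity Beyond a Fixed Object Domain: Tight Bounds for Guarded Queries over Streams of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream reasoner for temporal Datalog can safely discard old facts only if its window is valid for the query. Ronca, Kaminski, Cuenca Grau and Horrocks showed that window validity is undecidable for forward-propagating queries, and ExpSpace-complete once the set of objects is fixed. We study how far this assumption can be weakened for *guarded* queries, in which the object variables of each rule head occur together in a body atom. We allow unboundedly many objects and require only that the data have tree-depth at most $d$. For every $d\ge1$, window validity is then $(d+1)$-ExpSpace-complete.

Our main result is that additionally bounding the number of facts per time point makes the problem far harder. It becomes complete for the fast-growing class $\mathbf F_{\Omega_d}$, where $\Omega_d$ is a tower of $d$ copies of $\omega$. It is thus Ackermann-complete for $d=1$, and it is $\mathbf F_{\varepsilon_0}$-complete when $d$ is part of the input. Dropping guardedness, or admitting data that form arbitrarily long paths, leads to undecidability.

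## 1 Introduction

Monitoring tasks in access control, networking and maintenance are conveniently written as temporal rules over a stream of events. A reasoner for such rules stores the facts of the most recent time points, called its *window*, and forgets the rest. Ronca et al. (2018a) studied the *window validity problem* for reasoners that also store derived facts: does a given window size guarantee that no answer is lost? For recursive queries, they obtained decidability by fixing in advance all objects that the data may mention.

Many streams keep introducing new objects. They may still obey other restrictions, and these can shorten the window considerably.

**Example 1.** A door reports the cards swiped at it. An alert is raised if a guest card is reused, or if a card swiped together with a guest card is swiped again sixty time points later.

$$
\begin{aligned}
\mathsf{Swipe}(x,t)\land\mathsf{Guest}(x)&\to\mathsf{Known}(x,t)\\
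\mathsf{Known}(x,t-1)&\to\mathsf{Known}(x,t)\\
\mathsf{Known}(x,t-1)\land\mathsf{Swipe}(x,t)&\to\mathsf{Alert}(t)\\
\mathsf{Guest}(y)\land\mathsf{Swipe}(y,t-60)\land\mathsf{Swipe}(x,t-60)\land\mathsf{Swipe}(x,t)&\to\mathsf{Alert}(t)
\end{aligned}
$$

The least valid window is 60. If the door reports at most one swipe per time point, however, then $x=y$ in the last rule. That rule is then redundant, and window 1 is valid for any number of cards.

We consider two assumptions, neither of which bounds the number of objects.

1. **Bounded depth.** The objects form a hierarchy with $d$ levels, such as sites, hosts and sessions, and each fact concerns a single branch. A fixed domain is the case $d=0$.
2. **Bounded rate.** At most $r$ facts about objects arrive at each time point.

Section 3 formalises these assumptions and defines guarded queries. Section 4 treats bounded depth alone, and Section 5 treats both assumptions together. For guarded queries, window validity is complete for the following classes.

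| Depth of the data | Unbounded rate | Rate $r\ge1$ |
|---|---|---|
| $1$ | 2-ExpSpace | Ackermann |
| fixed $d\ge1$ | $(d+1)$-ExpSpace | $\mathbf F_{\Omega_d}$ |
| given in the input | Tower | $\mathbf F_{\varepsilon_0}$ |

The gap between the columns already appears for constant-free queries whose predicates have at most one object argument, as in Example 1. For these, validity is ExpSpace-complete over all datasets and Ackermann-complete over datasets of rate one. We also show that, at depth one and rate one, no primitive recursive number of objects suffices to expose every invalid window.

In Section 6 we prove that neither guardedness nor the bound on depth can simply be removed. Proofs that are only sketched in the text are given in full in the appendix.

## 2 Preliminaries

**Syntax.** Predicates are extensional (EDB) or intensional (IDB). A *rigid* predicate has only object arguments, and a *temporal* predicate has one further argument for time. There are countably infinitely many objects. Rules are safe Horn rules, whose heads are IDB unless the body is empty.

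All rules in this paper are *forward-propagating*. Such a rule either has only rigid atoms, or has time argument $t$ in its head and time arguments $t-k$ with $k\ge0$ in its temporal body atoms. Its *radius* is the largest such $k$, or zero if there is none.

A *query* $Q$ is a finite program with a temporal IDB output predicate that occurs in no rule body. Its radius is the largest radius of its rules, and $Q^w$ retains only the rules of radius at most $w$. Numbers are written in unary.

**Semantics.** A *dataset* is a possibly infinite set of EDB facts whose time points are non-negative integers. For a given program, $\mathrm{cl}(F)$ is the set of facts entailed by a set of facts $F$. We write $Q(D)$ for the output facts in $\mathrm{cl}(D)$. The following properties follow by induction on derivations.

- **(P1)** Entailment commutes with shifts in time, and the facts entailed at time $\tau$ do not depend on later facts.
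- **(P2)** If a map $h$ on objects fixes the objects of the program and $h(F)\subseteq F'$, then $h(\mathrm{cl}(F))\subseteq\mathrm{cl}(F')$.
- **(P3)** Let $\rho$ bound the radius. Every fact of $\mathrm{cl}(D)$ at $\tau$ follows from the rigid facts of $D$, the facts of $D$ at $\tau$, and the facts of $\mathrm{cl}(D)$ in $[\tau-\rho,\tau-1]$.

**Windows.** At each time $\tau$, the reasoner of Ronca et al. reads the new facts, materialises their consequences at $\tau$, and deletes the facts at $\tau-w$. The size $w$ is *valid* for $Q$ and a class $\mathcal D$ of datasets if the reasoner outputs $Q(D)$ for every $D\in\mathcal D$.

**Theorem 2** (Ronca et al. 2018a). *A size $w$ is valid for $Q$ and $\mathcal D$ if and only if $Q(D)\subseteq Q^w(D)$ for all $D\in\mathcal D$.*

A dataset that violates this inclusion is a *witness*. Since derivations are finite and entailment is monotone, every witness contains a finite witness.

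**Complexity classes.** Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class $d$-ExpSpace allows space $\exp_d(n^{O(1)})$.

We use the fast-growing functions $F_\alpha$ and the associated classes of Schmitz (2016). The class $\mathscr F_{<\alpha}$ contains the functions computable in time bounded by a finite iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$, and hardness refers to $\mathscr F_{<\alpha}$ reductions. Tower is $\mathbf F_3$ and Ackermann is $\mathbf F_\omega$. For $\alpha\ge\omega$, the class $\mathbf F_\alpha$ is closed under complement and primitive recursive reductions. We put $\Omega_1=\omega$ and $\Omega_{d+1}=\omega^{\Omega_d}$; these ordinals have supremum $\varepsilon_0$.

**Nested reset counter systems.** A $d$-NRCS has finitely many labels and transitions. Its configurations are finite unordered labelled trees of height at most $d$, with the root at level 0.

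- An *update* $(p_0,\dots,p_i)\to(q_0,\dots,q_j)$, with $i,j\le d$, selects a path $v_0,\dots,v_i$ from the root labelled $p_0,\dots,p_i$. If $j<i$, it deletes the subtree at $v_{j+1}$. If $j>i$, it extends the path by new nodes $v_{i+1},\dots,v_j$. It then labels $v_0,\dots,v_j$ with $q_0,\dots,q_j$.
- A *reset* has $j=i<d$ and a further label $p$. It acts as an update and also deletes the subtrees at all children of $v_i$ labelled $p$.

*Coverability* asks whether a given configuration $C$ can reach a tree from which a given $C'$ is obtainable by deleting subtrees.

**Theorem 3.** *Coverability for $d$-NRCS is $\mathbf F_{\Omega_d}$-complete for each fixed $d\ge1$, and $\mathbf F_{\varepsilon_0}$-complete if $d$ is part of the input.*

The first statement is Theorem 2 of Balasubramanian and Schmidt (2026). The second is due to Decker and Thoma (2016) for systems without resets. Balasubramanian and Schmidt repair its lower-bound proof and observe that resets can be removed by doubling $d$.

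## 3 Guarded Queries and Streams of Bounded Depth

Our restriction on queries prevents rules from linking objects that the data do not link. It is frontier-guardedness (Baget et al. 2011) applied to object variables.

**Definition 4.** A rule is *guarded* if its head has no object variables, or some body atom (EDB or IDB) contains all of them. A query is guarded if all its rules are.

Recursion and joins are otherwise unrestricted.

**Definition 5.** Let $O$ be a finite set of objects, and consider a rooted tree whose non-root nodes are objects outside $O$. A set of facts *fits* the tree if, for each fact, its objects outside $O$ lie on one path from the root. A dataset has *depth $d$* if it fits such a tree of height at most $d$. It has *rate $r$* if at most $r$ of its temporal facts at each time point have object arguments.

Let $\mathcal T_d$ be the class of datasets of depth $d$, and let $\mathcal T_{d,r}$ be its subclass of rate $r$. The problems $\mathrm{Window}_d$ and $\mathrm{Window}_{d,r}$ take a guarded query $Q$, a set $O$ containing its objects, and a size $w$. They ask whether $w$ is valid for $Q$ and $\mathcal T_d$, respectively $\mathcal T_{d,r}$.

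The *Gaifman graph* of a dataset joins two objects if they share a fact. Depth $d$ means that this graph has tree-depth at most $d$ once $O$ is removed. In particular, $\mathcal T_0$ is the fixed-domain class of Ronca et al.

All our lower bounds concern the choice between windows 1 and 2. Consider a program $\Pi$ with object-free temporal IDB predicates $\mathsf{Acc}$ and $\mathsf{Err}$. We say that $\Pi$ *accepts* $D$ if, for some $\tau$, the set $\mathrm{cl}(D)$ contains $\mathsf{Acc}(\tau)$ but not $\mathsf{Err}(\tau)$.

**Lemma 6.** *Let $\Pi$ have radius at most 1. Let $Q$ extend it with a fresh EDB predicate $A$, a fresh output predicate $G$, and the rules*

$$\mathsf{Err}(t)\to G(t),\qquad \mathsf{Acc}(t)\land A(t-2)\to G(t).$$

*Let $\mathcal D$ be closed under forward shifts and under adding object-free facts. Then window 1 is invalid for $Q$ and $\mathcal D$ if and only if $\Pi$ accepts a dataset in $\mathcal D$.*

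*Proof.* The query $Q^1$ derives $G$ exactly where $\mathsf{Err}$ holds, so every witness is accepted. Conversely, if $D$ is accepted at $\tau$, then shifting $D$ by two and adding $A(\tau)$ gives a witness. ∎

We also use the following *uniqueness rules* for an EDB predicate $S$. They derive $\mathsf{Err}(\tau)$ exactly when some tuple, possibly the empty one, has two $S$-facts up to time $\tau$.

$$
\begin{aligned}
S(\mathbf x,t)&\to\mathsf{Seen}_S(\mathbf x,t), &
\mathsf{Seen}_S(\mathbf x,t-1)&\to\mathsf{Seen}_S(\mathbf x,t),\\
\mathsf{Seen}_S(\mathbf x,t-1)\land S(\mathbf x,t)&\to\mathsf{Err}(t), &
\mathsf{Err}(t-1)&\to\mathsf{Err}(t).
\end{aligned}
$$

## 4 Window Validity for Unbounded Rate

We first show that each level of depth adds exactly one exponential to the fixed-domain bound.

### 4.1 Decidability and Upper Bounds

**Theorem 7.** *For fixed $d\ge1$, $\mathrm{Window}_d$ is in $(d+1)$-ExpSpace, and in $d$-ExpSpace if predicate arities are bounded by a constant. It is in Tower if $d$ is part of the input.*

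*Proof sketch.* By guardedness, the memory of the reasoner is a labelled tree of height at most $d$. Without a rate bound, any subtree can be duplicated together with its history. It therefore matters only which subtrees occur below each node, and not how often. This leaves a reachability problem in a finite graph. ∎

### 4.2 Lower Bounds

**Theorem 8.** *For fixed $d\ge1$, $\mathrm{Window}_d$ is $(d+1)$-ExpSpace-hard. It is $d$-ExpSpace-hard for $O=\emptyset$ and predicates with at most $d$ object arguments. It is Tower-hard if $d$ is part of the input.*

*Proof sketch.* Suppose that each child of an object can measure $N$ time steps. By starting a child at every time point, the object can recall its own facts from $N$ steps earlier. It can then run an $N$-bit counter, and so measure $N2^N$ steps. After $d$ levels, the resulting delay serves as the tape of a Turing machine. ∎

## 5 Window Validity for Bounded Rate

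Duplicating an object raises the rate. Under a rate bound, the *number* of objects with a given history therefore matters. We show that the resulting problem corresponds, level by level, to NRCS coverability.

### 5.1 Decidability and Upper Bounds

**Theorem 9.** *The complement of $\mathrm{Window}_{d,r}$ has a primitive recursive reduction, uniform in $d,r\ge1$, to coverability for $d$-NRCS. Hence $\mathrm{Window}_{d,r}$ is in $\mathbf F_{\Omega_d}$, and in $\mathbf F_{\varepsilon_0}$ if $d$ and $r$ are part of the input.*

*Proof sketch.* An NRCS can update all nodes of a tree only by a traversal that may lose some of them. This appears unsound here, because a lost object might have let $Q^w$ derive the answer. We therefore label each node with the homomorphism class of its entire subtree, including lost nodes. The next class of a node depends only on the new facts and on the classes along at most $r+1$ branches. Losing a node then merely prevents later facts from mentioning it. ∎

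### 5.2 Lower Bounds

**Theorem 10.** *For all fixed $d,r\ge1$, $\mathrm{Window}_{d,r}$ is $\mathbf F_{\Omega_d}$-hard. This holds for $w=1$, $O=\emptyset$, and queries of radius 2 that have no rigid predicates and at most $d$ object arguments per predicate. If $d$ is part of the input, the problem is $\mathbf F_{\varepsilon_0}$-hard.*

*Proof sketch.* We simulate a $d$-NRCS. Without negation or inequality, a rule cannot erase the label of one node while preserving those of all others. We instead store the label of a node in a disposable leaf below it, called its token. Relabelling marks the token as dead and issues a fresh one. The rules for $\mathsf{Acc}$ check that every token used was issued, and those for $\mathsf{Err}$ detect the use of dead tokens. The rate bound ensures that each step issues at most one token. All tokens lie at level $d$, so no extra level is needed. ∎

For some queries, no assumption on the depth of the data is needed. Call a constant-free query *keyed* if, within each rule, all occurrences of an object variable are preceded in their atoms by the same sequence of variables. Every constant-free query with at most one object argument per predicate is keyed.

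**Corollary 11.** *Fix $d,r\ge1$. For keyed queries with at most $d$ object arguments per predicate, window validity is $d$-ExpSpace-complete over all datasets and $\mathbf F_{\Omega_d}$-complete over all datasets of rate $r$.*

*Proof.* A keyed rule is guarded by any body atom containing the last object variable of its head.

Let $D$ be a dataset over the predicates of $Q$. For a fact $\alpha$ with objects $a_1,\dots,a_k$, let $\hat\alpha$ have objects $o_{a_1},o_{a_1a_2},\dots,o_{a_1\dots a_k}$, where the $o_u$ are pairwise distinct. Then $\hat D$ has depth $d$ and the same rate as $D$.

A derivation of $\alpha$ from $D$ lifts to one of $\hat\alpha$ from $\hat D$: send each variable to $o_u$, where $u$ lists the values of its predecessors and itself. Conversely, (P2) applies to the map sending $o_u$ to the last entry of $u$. Thus $\alpha\in Q(D)$ if and only if $\hat\alpha\in Q(\hat D)$, and likewise for $Q^w$.

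Every witness therefore yields one of depth $d$ and the same rate, so Theorems 7 and 9 apply. The constant-free queries constructed for Theorems 8 and 10 are keyed, which gives hardness. ∎

Theorem 10 also limits any approach that tests validity on a sufficiently large fixed domain.

**Corollary 12.** *Fix $d\ge1$. There is no $f\in\mathscr F_{<\Omega_d}$ such that every invalid instance of $\mathrm{Window}_{d,1}$ of size $n$ has a witness in $\mathcal T_{d,1}$ with at most $f(n)$ objects. For $d=1$, this excludes every primitive recursive bound.*

*Proof.* Given such an $f$, we could decide validity by exploring all states (Appendix A.1) with at most $f(n)+1$ nodes. This takes time elementary in $n+f(n)$. No $\mathbf F_{\Omega_d}$-hard problem is decidable within a time bound in $\mathscr F_{<\Omega_d}$ (Schmitz 2016). ∎

## 6 The Limits of Decidability

**Theorem 13.** *Validity of window 1 is undecidable in each of the following cases.*

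1. *Queries need not be guarded, and the class of datasets is $\mathcal T_1$ or $\mathcal T_{1,1}$.*
2. *Queries are guarded, and the class consists of the finite datasets whose Gaifman graph lies in $\mathcal G$, where $\mathcal G$ is any class of graphs containing all finite paths. This remains true under any rate bound.*

*Proof sketch.* An unguarded rule can link objects that arrive consecutively, which allows a reduction from inclusion of context-free languages. If long paths are already present in the data, guarded rules can move pointers along them and simulate a two-counter machine. ∎

A graph with no path on $k$ vertices has tree-depth below $k$, as a depth-first search forest shows. Hence every subgraph-closed restriction on Gaifman graphs that makes validity decidable for guarded queries confines the data to some $\mathcal T_d$.

## 7 Related Work

Window validity was introduced by Ronca et al. (2018b), extended to reasoners that store derived facts by Ronca et al. (2018a), and studied together with output delay by Ronca et al. (2022). To our knowledge, the decidability results in this line of work require a fixed object domain, an object-ground query, or a non-recursive query.

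Containment has been studied for Datalog over data trees (Abiteboul et al. 2013) and for nested Datalog queries, where it is non-elementary (Bourhis, Krötzsch and Rudolph 2014). Kostylev, Reutter and Vrgoč (2014) showed that forbidding inequality tests makes containment decidable for path queries with registers.

The technically closest work is that of Decker and Thoma (2016) on freeze LTL with ordered attributes, together with the level-by-level bounds of Balasubramanian and Schmidt (2026). We take the complexity of NRCS from these papers; our contribution is the two reductions that preserve depth. Freeze LTL has negation and stores data read at the current position. Our rules have neither negation nor inequality, but they quantify over all objects seen so far. The first difference calls for tokens, and the second for homomorphism classes.

Several ingredients are known. Demri and Lazić (2009) use data values to match increments with decrements. Nested counters that measure long distances go back to Stockmeyer (1974). Nešetřil and Ossona de Mendez (2006) showed that bounded tree-depth leaves finitely many homomorphism classes. Letting one query detect encoding errors is standard in containment lower bounds (Benedikt and Gottlob 2010). Lemma 6 specialises a reduction of Ronca et al. (2018a), and Theorem 13(1) adapts that of Shmueli (1993).

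## 8 Conclusion and Future Work

For guarded queries, the fixed object domain is the lowest level of a hierarchy of decidable cases. Each further level costs one exponential if the rate is unbounded. If the rate is bounded, the first level is already Ackermann-complete, and each further level adds one $\omega$ to the tower indexing the complexity class.

Our lower bounds at depth $d$ use predicates with at least $d$ object arguments, and we leave smaller arities open. We also leave open the corresponding questions for reasoners that store only some of the derived predicates.

## References

- Abiteboul, S.; Bourhis, P.; Muscholl, A.; and Wu, Z. 2013. Recursive queries on trees and data trees. *ICDT*.
- Baget, J.-F.; Leclère, M.; Mugnier, M.-L.; and Salvat, E. 2011. On rules with existential variables: Walking the decidability line. *Artificial Intelligence* 175.
- Balasubramanian, A. R., and Schmidt, F. 2026. The complexity of nested reset counter systems. *LICS*. arXiv:2605.14850.
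- Benedikt, M., and Gottlob, G. 2010. The impact of virtual views on containment. *PVLDB* 3.
- Bourhis, P.; Krötzsch, M.; and Rudolph, S. 2014. Query containment for highly expressive Datalog fragments. arXiv:1406.7801.
- Decker, N., and Thoma, D. 2016. On freeze LTL with ordered attributes. *FoSSaCS*. arXiv:1504.06355.
- Demri, S., and Lazić, R. 2009. LTL with the freeze quantifier and register automata. *ACM TOCL* 10.
- Kostylev, E. V.; Reutter, J. L.; and Vrgoč, D. 2014. Containment of data graph queries. *ICDT*.
- Nešetřil, J., and Ossona de Mendez, P. 2006. Tree-depth, subgraph coloring and homomorphism bounds. *European Journal of Combinatorics* 27.
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2018a. The window validity problem in rule-based stream reasoning. *KR*. arXiv:1808.02291.
- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; Motik, B.; and Horrocks, I. 2018b. Stream reasoning in temporal Datalog. *AAAI*.
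- Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2022. The delay and window size problems in rule-based stream reasoning. *Artificial Intelligence* 306.
- Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM TOCT* 8.
- Shmueli, O. 1993. Equivalence of Datalog queries is undecidable. *Journal of Logic Programming* 15.
- Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT.

## A Appendix

### A.1 Stream Processing on Trees

Fix an instance $Q,O,w$ and a depth $d$. Let $\Pi$ consist of the program of $Q$ and a copy of the program of $Q^w$ with primed IDB predicates. Let $P$ and $P'$ be the two output predicates, and let $\rho$ be the maximum of 1 and the radius of $Q$. We ignore predicates outside $\Pi$, and we allow negative time points in auxiliary sets of facts.

By guardedness, if $F$ fits a tree, then so does $\mathrm{cl}(F)$. We record each fact at its deepest object outside $O$, or at the root if it has none. Replacing each object outside $O$ by its level turns the fact into a *pattern*. The *label* of a node is the set of patterns recorded there. The labelled tree determines the facts.

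A *state* is a finite or countable labelled tree of height at most $d$ that records rigid EDB facts and temporal facts at times in $[-\rho,-1]$. It is *initial* if it has no temporal facts. A *batch* for a state $T$ is a set $U$ of EDB facts at time 0 that fits $T$, and $T+U$ is the tree recording both.

The state $\mathrm{next}(T+U)$ has the nodes and rigid facts of $T$. Its temporal facts are those of $\mathrm{cl}(T+U)$ in $[-\rho+1,0]$, shifted by $-1$. A label is *bad* if it has a $P$-pattern at time $-1$ without the corresponding $P'$-pattern.

**Lemma 14.** *The size $w$ is invalid for $\mathcal T_d$ if and only if some sequence of batches leads from an initial state to a state with a bad label. The same holds for $\mathcal T_{d,r}$ and batches of rate $r$. In both cases, finite states suffice.*

*Proof.* A dataset $D$ that fits a tree gives an initial state $T_0$, which records its rigid facts. It also gives batches $U_\tau$, consisting of its facts at $\tau$ moved to time 0. Every initial state with a sequence of batches arises in this way.

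Put $T_{\tau+1}=\mathrm{next}(T_\tau+U_\tau)$. By (P1), (P3) and induction, $T_{\tau+1}$ records the facts of $\mathrm{cl}(D)$ in $[\tau-\rho+1,\tau]$, shifted by $-\tau-1$. It therefore has a bad label exactly when $Q(D)\setminus Q^w(D)$ has a fact at $\tau$. Theorem 2 and the existence of finite witnesses complete the proof. ∎

A *morphism* of labelled trees is a map $h$ that preserves the root and the parent relation, such that the label of each node $v$ is contained in the label of $h(v)$.

**Lemma 15.** *A morphism from $T+U$ to $T'+U'$ is also a morphism from $\mathrm{next}(T+U)$ to $\mathrm{next}(T'+U')$.*

*Proof.* Extend $h$ by the identity on $O$. Since $h$ preserves levels and ancestors, it maps the fact with a given pattern at $v$ to the fact with that pattern at $h(v)$. Now apply (P2). ∎

The *type* of a node is the pair consisting of its label and the *set* of types of its children. The type of a tree is that of its root. A tree is *reduced* if siblings have distinct types, and every type has a finite reduced tree.

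Call nodes of two trees *matched* if their paths from the roots carry the same sequence of types. If $v$ and $v'$ are matched, some morphism sends $v$ to $v'$. To construct it, map the first path onto the second, and extend the map downwards by choosing children of equal type.

**Lemma 16.** *Matched nodes of $T+U$ and $T'+U'$ have equal types in $\mathrm{next}(T+U)$ and $\mathrm{next}(T'+U')$.*

*Proof.* If $v$ and $v'$ are matched, there are morphisms sending each to the other. By Lemma 15, their new labels are equal. Every child of either node is matched with a child of the other, so the claim follows by induction from the leaves. ∎

### A.2 Proof of Theorem 7

Define a graph on the types of states. It has an edge $\theta\to\theta'$ if, for some state $T$ of type $\theta$ and some batch $U$, the state $\mathrm{next}(T+U)$ has type $\theta'$. Every sequence of batches gives a path in this graph.

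For the converse, call a tree *saturated* if every type that occurs among the children of a node occurs there countably infinitely often. Each type has exactly one saturated tree up to isomorphism.

Consider an edge $\theta\to\theta'$ given by $T+U$. The type of a node in $T+U$ determines its type in $T$. By this and Lemma 16, we may take $T+U$ to be saturated, and then $T$ is saturated too. So is $\mathrm{next}(T+U)$, because siblings of equal type in $T+U$ are matched. Thus some batch takes the saturated state of type $\theta$ to the saturated state of type $\theta'$. Every path is therefore realised by a sequence of batches.

By Lemma 14, $w$ is invalid exactly when a type containing a bad label is reachable from the type of an initial state. A nondeterministic algorithm stores the current type and guesses a reduced tree $T+U$ for each edge. Reduced trees suffice by Lemma 16.

Suppose that $\Pi$ has $p$ predicates, each with at most $a$ object arguments. There are at most

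$$\ell=p(\rho+1)(d+|O|)^a$$

patterns. The number $n_j$ of types at level $j$ satisfies $n_d\le2^\ell$ and $n_j\le2^{\ell+n_{j+1}}$. A reduced tree has at most $\prod_{j=1}^d(n_j+1)$ nodes, which is at most $\exp_d(O(\ell))$ for fixed $d$.

We can compute $\mathrm{next}$ in space polynomial in this number, $\ell$ and $|\Pi|$, by enumerating rule instances. Finally, $\ell$ is at most exponential in the input, and polynomial for bounded arity. Savitch's theorem gives the two bounds for fixed $d$. For variable $d$, the space is bounded by a tower of height linear in the input. ∎

### A.3 Proof of Theorem 8

For $0\le j\le d$, let $S_j$ be a temporal EDB predicate with $j$ object arguments, and include its uniqueness rules. A dataset is *clean* if no tuple has two $S_j$-facts, for any $j$. It is *full* if it is clean, contains $S_0(0)$, and satisfies the following condition: whenever it contains $S_j(\mathbf a,\sigma)$ with $j<d$, it contains a fact $S_{j+1}(\mathbf a,b,\sigma')$ for every $\sigma'\ge\sigma$. Choosing a fresh $b$ each time gives a full dataset of depth $d$.

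**Timers and schemes.** Let $N\ge2$. An *$N$-timer at level $j$* is a program with predicates $R_j$ and $E_j$ such that, on clean datasets $D$:

- $R_j(\mathbf a,\tau)$ implies that $S_j(\mathbf a,\sigma)\in D$ for some $\sigma$ with $\sigma<\tau<\sigma+N$;
- $E_j(\mathbf a,\tau)$ implies that $S_j(\mathbf a,\tau-N)\in D$.

On full datasets, the converse implications must also hold.

An *$N$-scheme* is an object-free program with a single EDB predicate $S$. For each of its predicates $Z$, its bodies may use two built-in predicates: $\mathsf{Ago}_Z(t)$ means $Z(t-N)$, and $\mathsf{Rec}_Z(t)$ means that $Z(t-k)$ holds for some $0<k<N$.

To *install* a scheme at level $j$, rename its predicates apart, add arguments $\mathbf x=x_1,\dots,x_j$ to every atom, and replace $S$ by $S_j$. If $j=d$, define the built-in predicates exactly, using a chain

$$Z(\mathbf x,t)\to Z^0(\mathbf x,t),\qquad Z^k(\mathbf x,t-1)\to Z^{k+1}(\mathbf x,t)\quad(0\le k<N-1).$$

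Each $Z^k$ with $k>0$ implies $\mathsf{Rec}_Z$, and $Z^{N-1}$ at $t-1$ implies $\mathsf{Ago}_Z$ at $t$. If $j<d$, use an $N$-timer at level $j+1$ and the rules

$$
\begin{aligned}
Z(\mathbf x,t)\land S_{j+1}(\mathbf x,y,t)&\to Z^*(\mathbf x,y,t),\\
Z^*(\mathbf x,y,t-1)&\to Z^*(\mathbf x,y,t),\\
Z^*(\mathbf x,y,t)\land E_{j+1}(\mathbf x,y,t)&\to\mathsf{Ago}_Z(\mathbf x,t),\\
Z^*(\mathbf x,y,t)\land R_{j+1}(\mathbf x,y,t)&\to\mathsf{Rec}_Z(\mathbf x,t).
\end{aligned}
$$

On a clean dataset, $Z^*(\mathbf a,b,\tau)$ implies that $Z$ held for $\mathbf a$ at the unique starting time of $(\mathbf a,b)$. The built-in predicates are thus derived soundly. By induction on derivations, every fact derived for $\mathbf a$ is derived by the scheme from the $S_j$-facts of $\mathbf a$.

On a full dataset the converse holds too. The scheme derives nothing before $\mathbf a$ starts, and a child of $\mathbf a$ starts at every time point from then on.

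**Longer timers.** Consider the following scheme. Atoms hold at $t$, except that $\ominus Z$ stands for $Z(t-1)$, and $b,c$ range over $\{0,1\}$.

$$
\begin{gathered}
S\to\mathsf{Tick},\qquad \mathsf{Ago}_{\mathsf{Tick}}\to\mathsf{Tick},\qquad \mathsf{Rec}_{\mathsf{Tick}}\to\mathsf{Mid},\\
S\to B_0,\qquad \mathsf{Rec}_S\to B_0,\qquad \mathsf{Ago}_{X_b}\to B_b,\\
\mathsf{Tick}\to C_1,\qquad \mathsf{Mid}\land\ominus K_c\to C_c,\\
B_b\land C_c\to X_{b\oplus c},\qquad B_b\land C_c\to K_{b\cdot c},\\
S\to W,\qquad R\to W,\qquad \ominus W\land\mathsf{Mid}\to R,\\
\ominus W\land\mathsf{Tick}\land\ominus K_0\to R,\qquad
\ominus W\land\mathsf{Tick}\land\ominus K_1\to E.
\end{gathered}
$$

Given $S(0)$, the predicate $\mathsf{Tick}$ holds at the non-negative multiples of $N$, and $\mathsf{Mid}$ holds at the other positive times. By induction, at time $iN+k$ with $0\le k<N$, exactly one $B_b$ holds, and $b$ is bit $k$ of $i\bmod2^N$. The predicates $C$, $K$ and $X$ give the incoming carry, the outgoing carry and the resulting bit when 1 is added.

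The first overflow occurs at time $N2^N-1$. Hence $R$ holds exactly at the times strictly between $0$ and $N2^N$, and $E$ holds exactly at $N2^N$. Installing this scheme at level $j$ therefore gives an $N2^N$-timer there.

Start with chains of length $N_0\ge2$, put $N_{i+1}=N_i2^{N_i}$, and install the scheme at levels $d,\dots,1$. We can then install any $N$-scheme at level 0, where $N=N_d\ge\exp_d(N_0)$.

**Simulating a machine.** Take a deterministic one-tape Turing machine and an input on which it uses fewer than $N-2$ cells. Write each configuration as a word of length $L=m+N-1$ that begins with a separator $\#$. The initial configuration is an explicit word $u_0\dots u_{m-1}$, with $m\ge2$, followed by $N-1$ blanks.

Let $c_0c_1\dots$ be the concatenation of the successive configurations, with a halting configuration repeated forever. Then $c_L=\#$, and the usual local transition function $g$ satisfies

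$$c_i=g(c_{i-L-1},c_{i-L},c_{i-L+1})\qquad(i>L).$$

From $S(0)$, the following scheme derives $Y_a(i)$ exactly when $c_i=a$:

$$
\begin{gathered}
S(t-i)\to Y_{u_i}(t)\quad(0\le i<m),\\
\mathsf{Rec}_S(t-m+1)\to Y_{\mathrm{blank}}(t),\qquad
\mathsf{Ago}_S(t-m+1)\to Y_{\#}(t),\\
\mathsf{Ago}_{Y_a}(t-m)\land\mathsf{Ago}_{Y_b}(t-m+1)\land\mathsf{Ago}_{Y_c}(t-m+2)\to Y_{g(a,b,c)}(t).
\end{gathered}
$$

Add $Y_a(t)\to\mathsf{Acc}(t)$ for each symbol $a$ that carries the accepting state. Install the scheme at level 0, and reduce all offsets to at most 1 by chains of fresh predicates.

If the resulting program accepts $D$ at $\tau$, then the part of $D$ up to $\tau$ is clean and entails $\mathsf{Acc}(\tau)$. The machine therefore accepts. If the machine accepts, the program accepts every full dataset. Lemma 6 now applies.

The query is keyed, has at most $d$ object arguments per predicate, and has size polynomial in $N_0$, $d$, the machine and its input. This proves $d$-ExpSpace-hardness for fixed $d$, and Tower-hardness for variable $d$.

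For the remaining bound, let $O=\{0,1\}$ and $N_0=2^n$. Write the index $k$ of $Z^k$ in binary in $n$ further arguments. The chain then needs only the $n$ guarded successor rules

$$Z'(\mathbf x,\mathbf z,0,1,\dots,1,t-1)\to Z'(\mathbf x,\mathbf z,1,0,\dots,0,t),$$

one for each length of $\mathbf z$. The condition $k>0$ needs $n$ rules, one for each position that may hold a 1. Since $N_d\ge\exp_{d+1}(n)$, we obtain $(d+1)$-ExpSpace-hardness. ∎

### A.4 Proof of Theorem 9

Write $T_v$ for the subtree of $T$ at $v$. Two subtrees of states, rooted at the same level, are *equivalent* if there are morphisms in both directions. Equivalent trees have the same root label.

Every tree is equivalent to the reduced tree of its type. There are thus finitely many equivalence *classes* at each level, and exhaustive search computes a finite representative of each.

A *sketch* of a state $T$ is a finite, ancestor-closed set $K$ of its nodes, including the root, in which each $v$ is annotated with the class of $T_v$. For any tree $K$ annotated with classes of the appropriate levels, let $R_v$ be a fresh copy of the representative of the class at $v$. The state $K^+$ is obtained by identifying each $v\in K$ with the root of $R_v$.

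**Lemma 17.** *Let $K$ be a sketch of $T$, and let $U$ be a batch that fits $K$. For each $v\in K$, the trees $\mathrm{next}(T+U)_v$ and $\mathrm{next}(K^++U)_v$ are equivalent.*

*Proof.* For each $v\in K$, choose morphisms $f_v:T_v\to R_v$ and $g_v:R_v\to T_v$. Define $f:T\to K^+$ to be the identity on $K$. For $u\notin K$, put $f(u)=f_v(u)$, where $v$ is the deepest ancestor of $u$ in $K$. Define $g:K^+\to T$ to be $g_v$ on each $R_v$.

Both maps are morphisms that fix $K$ pointwise, so they are also morphisms between $T+U$ and $K^++U$. By Lemma 15, they are morphisms between the next states. They fix $v$, and hence restrict to the subtrees at $v$. ∎

The next class of $v$ can therefore be computed from $U$ and *any* sketch that contains $v$ and that $U$ fits. We now construct a $d$-NRCS whose configurations between rounds are sketches. Its root also stores the finite control.

**Initialisation.** Call a finite annotated tree *coherent* if its representatives record only rigid EDB facts and, for each node $v$ with child $u$, the tree $R_u$ has a morphism to the subtree at some child of the root of $R_v$.

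Every sketch of an initial state is coherent: restrict a morphism $T_v\to R_v$ to $T_u$. Conversely, a coherent $K$ is a sketch of the initial state $K^+$. Indeed, by induction from the leaves, $K^+_v$ is $R_v$ with additional child subtrees that map into existing ones, and so is equivalent to $R_v$.

Coherence is a condition on single nodes and edges. Starting from one node, the NRCS can thus generate exactly the coherent trees, by choosing a class for the root and repeatedly adding children.

**Rounds.** Each node carries a parity bit that distinguishes nodes updated in the current round from *old* ones. A round has three steps.

1. Guess an annotated tree $X$ with at most $dr+1$ named nodes, and a batch $U$ of rate $r$ that fits it. Store both in the control.
2. Locate a copy of $X$ from the root downwards. For each non-root node of $X$, select an unnamed child of the already named parent that has the required class, and add the name to its label.
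3. Traverse the configuration depth-first, flagging the nodes on the current path and storing its length in the control. At the current node $v$, either enter an old child or leave $v$. On leaving, delete all remaining old children, with one reset per possible label. Then give $v$ its next class and the new parity, and remove its name and flag. The round ends when the root is left.

When $v$ is left, it and its ancestors still carry their old classes and names. Together with $X$, these determine the sketch formed by $X$ and the path to $v$. By Lemma 17, that sketch and $U$ determine the next class of $v$. Every operation thus reads only the labels on one path from the root, as an NRCS requires.

Between rounds, the system may move to a final root label if the class of some node has a bad root label. The configuration to be covered is a single node with the final label.

**Correctness.** If a round starts with a sketch of $T$, it ends with a sketch of $\mathrm{next}(T+U)$, whichever subtrees are deleted. Hence the final label is reachable only if a state with a bad label is reachable by batches of rate $r$.

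Conversely, suppose that such a state is reachable from a finite initial state. The system generates the sketch containing all its nodes. In each round it chooses the given batch, whose objects outside $O$ and their ancestors occupy at most $dr+1$ nodes, and it visits every node. It then reaches the final label. By Lemma 14, the reduction is correct.

The labels and transitions are computed by exhaustive searches over trees whose sizes are bounded by a tower in the input, including $d$ and $r$. The reduction is therefore primitive recursive, and Theorem 3 gives the upper bounds. ∎

### A.5 Proof of Theorem 10

We may assume that the given $d$-NRCS starts from a single node and must reach a designated root label. To obtain this form, first build $C$ node by node under private labels, and rename these from the leaves upwards. To test for $C'$, rename matching nodes to private labels from the root downwards. Fresh root labels sequence both phases.

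**Token programs.** Consider tuples of objects of length at most $d$, and call those of length $d$ *leaves*. A tuple can be marked *used*. A leaf can also be marked *dead*, and can receive a *colour* $(j,p)$, where $1\le j\le d$ and $p$ is an NRCS label. Initially there are no marks, and marks are never removed.

A *token program* is a finite graph with an initial and a final vertex, whose edges carry instructions. Each instruction chooses a leaf $\mathbf a$. It *keeps $h$* if the prefix $\mathbf a_{\le h}$ must equal that of the previously chosen leaf.

| Instruction | Keeps | Requirement | Effect |
|---|---|---|---|
| $\mathrm{take}(j,p)$ | $j-1$ | $\mathbf a$ has colour $(j,p)$ and is not dead | $\mathbf a$ becomes dead |
| $\mathrm{new}(j)$ | $j-1$ | $\mathbf a_{\le j}$ is unused | $\mathbf a_{\le j}$ becomes used |
| $\mathrm{give}(j,p)$ | $\min(j,d-1)$ | $\mathbf a$ is unused | $\mathbf a$ becomes used and gets colour $(j,p)$ |
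| $\mathrm{kill}(j,p)$ | $j-1$ | none | all leaves of colour $(j,p)$ that extend $\mathbf a_{\le j-1}$ become dead |
| $\mathrm{skip}$ | $0$ | none | none |

Our token program has a vertex for each NRCS label, and the initial and target root labels are its initial and final vertices. An update $(p_0,\dots,p_i)\to(q_0,\dots,q_j)$ becomes a path from $p_0$ to $q_0$ through fresh vertices. This path, called a *block*, carries the instructions

$$
\begin{gathered}
\mathrm{take}(1,p_1),\dots,\mathrm{take}(i,p_i),\\
\mathrm{new}(i+1),\dots,\mathrm{new}(\min(j,d-1)),\\
\mathrm{give}(j,q_j),\dots,\mathrm{give}(1,q_1).
\end{gathered}
$$

The first two lists ascend, the last descends, and each may be empty. For a reset with label $p$, insert $\mathrm{kill}(i+1,p)$ after the first list. An empty block is replaced by $\mathrm{skip}$. The first instruction of every block keeps 0.

**Lemma 18.** *The token program can reach its final vertex if and only if the NRCS can reach its target root label.*

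*Proof.* A *token* of a tuple $v$ of length $k\ge1$ is a leaf that extends or equals $v$, is not dead, and has a colour $(k,p)$. We maintain two invariants between blocks.

- **(I1)** Each tuple has at most one token, and each leaf has at most one colour.
- **(I2)** Every dead leaf has a colour. If a leaf has colour $(k,p)$, then it is used, and so are its non-empty prefixes of length at most $k$.

The marks represent the following configuration. Its root is the empty tuple, labelled by the current vertex. Its other nodes are the tuples all of whose non-empty prefixes have tokens, each labelled according to its own token.

Consider the execution of a block. The take instructions choose a path $v_1,\dots,v_i$ of this configuration with labels $p_1,\dots,p_i$, and remove the tokens of its nodes. Any such path can be chosen. A kill instruction removes exactly the tokens of the children of $v_i$ labelled $p$, where $v_0$ is the root.

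The new instructions extend the path by unused tuples. By (I2), neither these tuples nor their extensions have tokens.

The give instructions run from deeper to shallower levels, so the prefix that each one keeps is still available. For $k<d$, the instruction $\mathrm{give}(k,q_k)$ gives $v_k$ one token, since an unused leaf is neither coloured nor dead. For $k=d$, it creates a fresh child of $v_{d-1}$ labelled $q_d$. If $i=d$, this child replaces $v_d$, which had no descendants.

If $j<i$, then $v_{j+1}$ receives no token, and its subtree leaves the configuration. No other tuple gains or loses a token, and both invariants are preserved.

Thus every execution of a block performs its NRCS transition, up to isomorphism. Conversely, every application of the transition can be executed, since only finitely many tuples are marked at any time. ∎

**Rules.** Let $r=1$ first. The EDB predicates are $\mathsf{Ev}$, with $d$ object arguments, and the object-free predicates $\mathsf{Start}$ and $I_e$ for each edge $e$. Include the uniqueness rules for $\mathsf{Start}$, together with

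$$
\mathsf{Start}(t)\to\mathsf{At}_{\mathrm{init}}(t),\qquad
\mathsf{At}_{\mathrm{final}}(t)\to\mathsf{Acc}(t),\qquad
I_e(t)\land I_{e'}(t)\to\mathsf{Err}(t)\quad(e\ne e').
$$

The marks are represented by predicates $\mathsf{Used}_j$, $\mathsf{Dead}$ and $\mathsf{Col}_{j,p}$, each with a rule that copies it from $t-1$ to $t$. For an edge $e$ from $s$ to $s'$ whose instruction keeps $h$, include

$$
\begin{aligned}
\mathsf{At}_s(t-1)\land I_e(t)\land\mathsf{Ev}(\mathbf x,t)\land\mathsf{Ev}(\mathbf x_{\le h},\mathbf y,t-1)&\to\mathsf{Do}_e(\mathbf x,t),\qquad(*)\\
\mathsf{Do}_e(\mathbf x,t)&\to\mathsf{At}_{s'}(t).
\end{aligned}
$$

The last body atom of $(*)$ is omitted if $h=0$. The remaining rules depend on the instruction.

- For $\mathrm{take}(j,p)$, add $\mathsf{Col}_{j,p}(\mathbf x,t-1)$ to the body of $(*)$, and include
$$\mathsf{Do}_e(\mathbf x,t)\to\mathsf{Dead}(\mathbf x,t),\qquad \mathsf{Do}_e(\mathbf x,t)\land\mathsf{Dead}(\mathbf x,t-1)\to\mathsf{Err}(t).$$
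- For $\mathrm{new}(j)$, include
$$\mathsf{Do}_e(\mathbf x,t)\to\mathsf{Used}_j(\mathbf x_{\le j},t),\qquad \mathsf{Do}_e(\mathbf x,t)\land\mathsf{Used}_j(\mathbf x_{\le j},t-1)\to\mathsf{Err}(t).$$
- For $\mathrm{give}(j,p)$, include the rules for $\mathrm{new}(d)$ and $\mathsf{Do}_e(\mathbf x,t)\to\mathsf{Col}_{j,p}(\mathbf x,t)$.
- For $\mathrm{kill}(j,p)$, include
$$\mathsf{Do}_e(\mathbf x,t)\land\mathsf{Col}_{j,p}(\mathbf x_{\le j-1},\mathbf y,t-1)\to\mathsf{Dead}(\mathbf x_{\le j-1},\mathbf y,t).$$

All rules are keyed, hence guarded, and have radius at most 1.

**Correctness.** Suppose that the program accepts a dataset of rate 1 at time $\tau$. Since $\mathsf{Err}$ persists, it holds nowhere up to $\tau$. There is then exactly one fact $\mathsf{Start}(\sigma)$ with $\sigma\le\tau$, and no $\mathsf{Do}$-fact or mark holds up to $\sigma$.

Each time point up to $\tau$ has at most one $I_e$-fact and at most one $\mathsf{Ev}$-fact, and hence at most one $\mathsf{Do}$-fact. Tracing the derivation of $\mathsf{Acc}(\tau)$ backwards gives a $\mathsf{Do}$-fact at each of $\sigma+1,\dots,\tau$. Their edges form a path from the initial to the final vertex.

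By induction on time, the mark predicates record exactly the effects of these instructions. Rule $(*)$ enforces the kept prefixes and the colour requirements. The absence of $\mathsf{Err}$ enforces the remaining requirements. We thus have a run of the token program to its final vertex.

Conversely, take such a run with edges $e_1,\dots,e_n$ and leaves $\mathbf a^1,\dots,\mathbf a^n$. Introduce a separate object $o_u$ for each non-empty tuple $u$. Let $D$ consist of $\mathsf{Start}(0)$ and the facts

$$I_{e_k}(k),\qquad\mathsf{Ev}(o_{\mathbf a^k_{\le1}},\dots,o_{\mathbf a^k_{\le d}},k)\qquad(1\le k\le n).$$

This renaming preserves and reflects equality of prefixes, so the program accepts $D$ at $n$. The dataset has rate 1 and fits the prefix tree, which has height at most $d$.

For $r>1$, add fresh EDB atoms $\mathsf{Pad}_1(x_1,t),\dots,\mathsf{Pad}_{r-1}(x_1,t)$ to the body of $(*)$, and add the corresponding facts to $D$. At rate $r$, every time point with a $\mathsf{Do}$-fact then has exactly one $\mathsf{Ev}$-fact. The first instruction keeps 0, so only such time points are consulted, and the argument is unchanged.

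The construction is polynomial in the NRCS, $d$ and $r$. Lemmas 6 and 18 and Theorem 3 complete the proof. ∎

### A.6 Proof of Theorem 13

**Part 1.** Take two context-free grammars without empty productions, with disjoint nonterminals and start symbols $Z_1$ and $Z_2$. Inclusion between their languages is undecidable. For all terminals $a,b$, use EDB predicates $L_a,L_b$ and the rules

$$
\begin{aligned}
L_a(x,t-1)\land L_b(y,t)&\to H_a(x,y,t),\\
\mathsf{Start}(t)\land L_a(x,t)&\to\mathsf{First}(x,t),\\
\mathsf{First}(x,t)\land H_{Z_1}(x,y,t)\land L_b(y,t)&\to\mathsf{Acc}(t),\\
\mathsf{First}(x,t)\land H_{Z_2}(x,y,t)\land L_b(y,t)&\to\mathsf{Err}(t).
\end{aligned}
$$

Copy $H_a$ and $\mathsf{First}$ from $t-1$ to $t$. For each production $Y\to Y_1\dots Y_k$, add

$$\textstyle\bigwedge_{i=1}^kH_{Y_i}(x_{i-1},x_i,t)\to H_Y(x_0,x_k,t).$$

At each time point, $H_Y$ relates the endpoints of exactly those walks along the $H_a$-edges that spell a word derivable from $Y$. If the first language is contained in the second, $\mathsf{Acc}$ therefore always implies $\mathsf{Err}$.

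Otherwise, let $a_0\dots a_{n-1}$ lie in the difference, and let $a_n$ be any terminal. For distinct objects $o_0,\dots,o_n$, the facts $\mathsf{Start}(0)$ and $L_{a_i}(o_i,i)$ form an accepted dataset in $\mathcal T_{1,1}$. Lemma 6 applies.

**Part 2.** We reduce from halting of a deterministic two-counter machine started with zero counters. Each non-halting state has either one increment transition, or a zero transition and a decrement transition for the same counter.

Use rigid EDB predicates $\mathsf{Zero}(x)$ and $\mathsf{Succ}(x,y)$, and a predicate $\mathsf{Start}$ with its uniqueness rules. For counter $i$, two *pointers* $U_i(x,t)$ and $V_i(x,t)$ count its increments and decrements. The predicate $\mathsf{Start}$ implies the initial state and places all four pointers on all $\mathsf{Zero}$ objects. The pointers are compared by the rules

$$
\begin{gathered}
V_i(x,t)\land\mathsf{Succ}(x,y)\to W_i(y,t),\qquad
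W_i(x,t)\land\mathsf{Succ}(x,y)\to W_i(y,t),\\
U_i(x,t)\land V_i(x,t)\to\mathsf{Eq}_i(t),\qquad
U_i(x,t)\land W_i(x,t)\to\mathsf{Gt}_i(t),\\
\mathsf{Eq}_i(t)\land\mathsf{Gt}_i(t)\to\mathsf{Err}(t).
\end{gathered}
$$

For a transition $e$ from $q$ to $q'$, include $\mathsf{At}_q(t)\to\mathsf{Do}_e(t)$. Add the body atom $\mathsf{Eq}_i(t)$ for a zero transition on counter $i$, and $\mathsf{Gt}_i(t)$ for a decrement. Also include $\mathsf{Do}_e(t-1)\to\mathsf{At}_{q'}(t)$. If $e$ advances the pointer $X$, include

$$\mathsf{Do}_e(t-1)\land X(x,t-1)\land\mathsf{Succ}(x,y)\to X(y,t).$$

For every other pointer $X$, include $\mathsf{Do}_e(t-1)\land X(x,t-1)\to X(x,t)$. The halting state implies $\mathsf{Acc}$. Every head has at most one object variable, so all rules are guarded.

If the machine halts, take a sufficiently long directed $\mathsf{Succ}$-path with $\mathsf{Zero}$ at its first vertex, and add $\mathsf{Start}(0)$. This dataset is accepted and has rate zero.

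Conversely, suppose that a dataset is accepted at $\tau$, and let $\sigma$ be its unique starting time up to $\tau$. Let $M_k$ be the set of endpoints of $\mathsf{Succ}$-walks of length $k$ from $\mathsf{Zero}$ objects. We prove the following by induction on $n$, for $\sigma+n\le\tau$. If any state fact holds at $\sigma+n$, then only the machine's state after $n$ steps holds there. Moreover, $U_i$ and $V_i$ hold exactly on $M_a$ and $M_b$, where $a\ge b$ are the numbers of increments and decrements of counter $i$ so far.

The base case is immediate, and the pointer rules preserve the claim whenever only the correct transition fires. It remains to check the tests. If $M_a$ is empty, neither test succeeds. Otherwise, $\mathsf{Eq}_i$ holds if $a=b$. If $a>b$, then $\mathsf{Gt}_i$ holds, since a walk of length $a$ visits $M_b$ before its last step. As $\mathsf{Err}$ does not hold, the other test fails.

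No incorrect transition therefore fires, and $\mathsf{Acc}(\tau)$ implies that the machine halts. Lemma 6 completes the proof. ∎
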